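# A (4/3 + ε)-Approximation of a Smallest Cyclic Spanning Set of a Matroid

Claude

*Autonomous unpublished manuscript*

## Abstract

For every fixed $\varepsilon>0$, we give a deterministic polynomial-time $(\frac43+\varepsilon)$-approximation algorithm for this problem:

> Given an independence oracle for a matroid without coloops, find a smallest set of elements that still spans the matroid after any one of them is deleted.

The best earlier guarantees that we know of are 2 for general matroids and 1.75 for transversal matroids. The graphic case is the smallest 2-edge connected spanning subgraph problem, for which guarantees below $\frac43$ are known. Our result shows that approaching $\frac43$ requires only the matroid axioms.

## 1 Introduction

Let $M$ be a matroid on a set $E$, with $m$ elements and rank $n\ge1$. A subset of $E$ is *cyclic* if it is a union of circuits. We abbreviate cyclic spanning set to CSS. A set is a CSS exactly when it spans $M$ after the deletion of any one element, so a CSS exists exactly when $M$ has no coloops. Let $\mathrm{opt}(M)$ be the minimum size of a CSS.

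In the cycle matroid of a connected graph, a CSS is the edge set of a 2-edge connected spanning subgraph. For this case, Khuller & Vishkin [12] obtained the approximation guarantee $\frac32$. Cheriyan, Sebő & Szigeti [6] reached $\frac{17}{12}$, using Frank's algorithm [8] for an ear decomposition with the fewest even ears. Sebő & Vygen [17] developed that method into a $\frac43$-approximation. Methods based on subgraphs of minimum degree two have since given $\frac54$ [5] and, together with a result of Noguchi and Terao, $\frac{59}{48}+\varepsilon$ [9].

Ears make sense in every matroid: an ear is a circuit of the matroid obtained by contracting the earlier ears. In particular, the following 2-approximation algorithm needs no graph.

> Start with $X=\emptyset$. While $X$ does not span $M$, add to it a circuit of $M/X$ that has at least two elements. A circuit with $\ell$ elements raises the rank by $\ell-1\ge \ell/2$, so in the end $|X|\le 2n$.

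The even-ear lower bound of [6] also holds in every matroid. This raises the question whether the guarantees obtained from ear decompositions hold for all matroids. The known algorithms do not carry over. They work with the nodes of the ears, and minimizing the number of even ears of a matroid can take exponentially many oracle queries (Proposition 5.1).

We show that the guarantee $\frac43$ nevertheless extends, up to an arbitrarily small loss. For every fixed $\varepsilon>0$, and every matroid without coloops given by an independence oracle, we find in polynomial time a CSS $X$ with

$$|X|\ \le\ \tfrac23\,\mathrm{opt}(M)+\left(\tfrac23+\varepsilon\right)n\ \le\ \left(\tfrac43+\varepsilon\right)\mathrm{opt}(M),$$

see Theorem 4.6. The degree of the polynomial grows very quickly with $1/\varepsilon$. The theorem does not improve the best guarantee for graphs.

Bentert et al. [3] call a minimum CSS a *1-fault-tolerant basis*. They and Kundu et al. [13] study exact parameterized algorithms for it. We know of no earlier guarantee below 2 for general matroids. For transversal matroids, the problem is the unweighted robust assignment problem in which any one machine may fail. Adjiashvili, Bindewald & Michaels [1] gave a 1.75-approximation for that case, and showed that it has no polynomial-time approximation scheme unless P = NP.

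Our algorithm has three steps.

1. We find a cyclic set $Z$, made of few ears, such that every component of $M/Z$ has bounded rank. The problem can then be solved exactly in $M/Z$, and this already gives a guarantee of $1.5+\varepsilon$.
2. Among the optimal solutions $P$ for $M/Z$, we use local search to find one that is close to being independent in $M$.
3. We delete elements of $Z$ from $Z\cup P$.

Several ideas come from earlier work. Contracting long cycles was used by Khuller, Raghavachari & Young [11], and Jabal Ameli [9] combines it with an exact solution of a contracted graph. Steps 2 and 3 are modelled on the earmuffs and $T$-joins of Sebő & Vygen [17]. Local search with exchanges of bounded size was used for matroid matching in the oracle model by Lee, Sviridenko & Vondrák [14].

The main new work is in Step 2, where a component may need many ears whose choices depend on one another. We allow a limited set of *marked* elements to be left out of the objective. We then show that a poor local optimum could be moved towards a global optimum, at constant cost, for more steps than a counting argument permits.

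Section 2 collects the tools. Section 3 constructs $Z$, and Section 4 proves the main result. Section 5 discusses special cases, the even-ear bound, and a tight example.

**Conventions.** Throughout, $M$ has no coloops, and an oracle query counts as one step. Ranks, minors and connected components are computable in polynomial time from the oracle. See [16] for standard facts on matroids.

## 2 Preliminaries

We write $r$ and $\mathrm{cl}$ for rank and closure in $M$, and $\nu(A)=|A|-r(A)$ for the *nullity* of $A$. Subscripts indicate other matroids. Nullity is monotone, and $\nu(A)$ equals the nullity of the union of the circuits in $A$. A circuit and a cocircuit never meet in exactly one element. Every cocircuit of a contraction of $M$ is a cocircuit of $M$. The following facts are standard and hold in any matroid.

**Proposition 2.1**

*(i) A set is a CSS iff it meets every cocircuit in at least two elements.*

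*(ii) If $X$ is cyclic in $M$, then $X-A$ is cyclic in $M/A$. If $X$ spans $M$, then $X-A$ spans $M/A$.*

*(iii) If $A$ is cyclic in $M$ and $B$ is cyclic in $M/A$, then $A\cup B$ is cyclic in $M$, and $\nu(A\cup B)=\nu(A)+\nu_{M/A}(B)$.*

Let $P$ be a CSS of a matroid $K$, and let $N=(K|P)^*$ be the dual of the restriction to $P$. For $T\subseteq P$,

$$\nu_K(T)=r_N(P)-r_N(P-T). \tag{1}$$

The set $T$ spans $K$ iff $P-T$ is independent in $N$. It is cyclic in $K$, or *$K$-cyclic*, iff $P-T$ is a flat of $N$. The largest $K$-cyclic subset of $T$ is $P-\mathrm{cl}_N(P-T)$.

The matroid $N$ has no loops. We call its parallel classes the *classes* of $P$. Thus $S\subseteq P$ is a class iff $P-S$ is $K$-cyclic and $\nu_K(P-S)=\nu_K(P)-1$. Every $K$-cyclic subset of $P$ is a union of classes.

For a class $S$, put $K_S=K/(P-S)$. Then $S$ is a spanning circuit of $K_S$, because $K_S|S$ is the dual of $N|S$. Let

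$$D_S=E(K)-\mathrm{cl}_K(P-S)$$

be the set of nonloops of $K_S$. If $|S|\ge2$, then $D_S\cap P=S$, and $D_S$ lies in one component of $K$.

**Lemma 2.2** *Let $P$ be a minimum CSS of $K$.*

*(i) Every class has at least two elements. Hence $2\nu_K(P)\le|P|\le 2r_K(P)$.*

*(ii) If $S$ is a class and $\tilde S$ is a spanning circuit of $K_S$, then $(P-S)\cup\tilde S$ is a minimum CSS. It has $\tilde S$ as a class, and $D_{\tilde S}=D_S$.*

*(iii) Let $S,S'$ be distinct classes of size 3 such that $S\cup S'$ is a flat of $N$. Then $D_S\cap D_{S'}=\emptyset$. After a replacement of $S$ as in (ii), $S'$ is still a class and $D_{S'}$ is unchanged.*

**Proof:** (i) If $\{a\}$ were a class, then $P-a$ would be a CSS. The inequalities follow because there are at least $r_N(P)=\nu_K(P)$ classes.

(ii) This follows from Proposition 2.1(iii), since $P-S$ is $K$-cyclic and $|\tilde S|=|S|$.

(iii) The set $W=P-(S\cup S')$ is $K$-cyclic. The set $S\cup S'$ spans $K/W$. The restriction of $K/W$ to it is the dual of $N|(S\cup S')$, so it is the direct sum of the circuits $S$ and $S'$.

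Suppose that $y\in D_S\cap D_{S'}$. Then $y\notin P$. In the rank-2 matroid $K_S$, the nonloop $y$ is parallel to at most one element of $S$. So $S-a+y$ is a circuit of $K_S$ for some $a\in S$. Choose $a'\in S'$ in the same way.

Now $B=(S-a)\cup(S'-a')$ is a basis of $K/W$. Let $C$ be the circuit of $K/W$ in $B+y$. The set $C-S'$ is nonempty, cyclic in $K_S$, and contained in the circuit $S-a+y$. Hence $C\supseteq S-a$, and by symmetry $C=B+y$. Then $W\cup C$ is a CSS of size $|P|-1$, a contradiction.

For the last statement, $\tilde S\subseteq D_S$ avoids $D_{S'}$. So in $K/W$ it lies in the rank-2 flat spanned by $S$. Any two of its elements are independent in $K_S$, and hence in $K/W$. Therefore $\tilde S$ is a circuit of $K/W$ spanning this flat. It follows that $W\cup\tilde S$ is $K$-cyclic and has the same size and closure as $W\cup S$. $\square$

We use three known theorems.

**Theorem 2.3 (Seymour, see [7])** *If $C$ is a largest circuit of a connected matroid $K$, then every circuit of $K/C$ has fewer than $|C|$ elements.*

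**Theorem 2.4 (Khachiyan et al. [10])** *Given an independence oracle for a matroid on $m$ elements and an integer $q$, one can list $q$ distinct circuits, or all circuits if there are fewer than $q$, in time polynomial in $m$ and $q$.*

**Theorem 2.5 (Lovász [15])** *Suppose that in a finite family of subsets of a finite set $Z$, the union of any $j\ge1$ members has at least $j+1$ elements. Then $Z$ can be partitioned into two parts, each of which meets every member.*

## 3 Long Ears and a (1.5 + ε)-Approximation

Fix an integer $L\ge2$, and put $h=L^2$.

**Proposition 3.1** *In time $m^{O(L)}$ one can find a cyclic set $Z$ such that $\nu(Z)\le 2n/L$ and every component of $M/Z$ has rank at most $h$.*

**Proof:** Start with $Z=\emptyset$. We only ever add circuits of $M/Z$ to $Z$. Each addition keeps $Z$ cyclic and raises $\nu(Z)$ by one.

In the first stage, add circuits with more than $L$ elements as long as there are any. To find one, apply Theorem 2.4 with $q=(m+1)^L+1$, which exceeds the number of sets of size at most $L$. Each addition raises $r(Z)$ by at least $L$, so there are at most $n/L$ additions.

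The second stage has $L$ passes. In each pass, add a largest circuit from every component of $M/Z$ whose rank exceeds $h$. All circuits now have at most $L$ elements, so exhaustive search suffices. By Theorem 2.3, after pass $i$, every circuit in a component of rank above $h$ has at most $L-i$ elements. Every component contains a circuit, since $M/Z$ has no coloops. Hence no component of rank above $h$ survives pass $L$. This stage adds at most $L\cdot n/h=n/L$ circuits. $\square$

From now on, $Z$ is this set and $K=M/Z$. The word *component* refers to $K$. A minimum CSS of $K$ is a union of minimum CSSs of the components. By Lemma 2.2(i), it has at most $2h$ elements in each component and at most $2n$ in all. So it can be found in polynomial time by exhaustive search in each component.

**Proposition 3.2** *If $P$ is a minimum CSS of $K$, then $Z\cup P$ is a CSS of $M$ of size at most $(\frac32+\frac2L)\,\mathrm{opt}(M)$.*

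**Proof:** By Proposition 2.1(iii), $Z\cup P$ is a CSS, and

$$|Z\cup P|=n+\nu(Z)+\nu_K(P). \tag{2}$$

Lemma 2.2(i) and Proposition 2.1(ii) give $2\nu_K(P)\le|P|\le\mathrm{opt}(M)$. Also $n\le\mathrm{opt}(M)$. $\square$

## 4 Approximating opt via Local Search

Different minimum CSSs of $K$ can have very different ranks in $M$. We look for one of large rank, since this lets us delete elements of $Z$.

Given a set $Q$ of *marked* elements, define for $T\subseteq E-Z$

$$w(T)=|T|-2|Q\cap T|,\qquad \sigma(T)=w(T)-2\nu_K(T).$$

A *state* is a pair $(P,Q)$ with the following properties.

- **(S1)** $P$ is a minimum CSS of $K$.
- **(S2)** $Q\subseteq P$, and the *active set* $A=P-Q$ spans $K$.
- **(S3)** $\sigma(T)\ge0$ for every $K$-cyclic set $T\subseteq P$.

The *cost* of the state is $\nu(A)$, the nullity of the active set in $M$. For example, if $P$ is a single circuit of $K$, then one element may be marked when $|P|\ge4$, and none otherwise.

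All three properties can be checked component by component. So the parts of a state in different components can be chosen independently, and only the cost links them. Call a state *$s$-optimal* if no state that differs from it in at most $s$ components has smaller cost.

Assume (S1) and (S2). Then $Q$ is independent in $N=(K|P)^*$, so a class contains at most one marked element. Hence $w(S)\ge0$ for every class $S$. Let $T\subseteq P$ be $K$-cyclic, let $S\subseteq T$ be a class, and let $T^-$ be the largest $K$-cyclic subset of $T-S$. By (1), $\nu_K(T^-)=\nu_K(T)-1$. The set $T-T^-$ is a union of classes, one of which is $S$. Therefore

$$\sigma(T)=\sigma(T^-)+w(T-T^-)-2\ \ge\ \sigma(T^-)+w(S)-2. \tag{3}$$

By induction, (3) shows that $(P,\emptyset)$ is a state for every minimum CSS $P$ of $K$.

In a state, call $a\in A$ *redundant* if $r(A-a)=r(A)$. In that case $A-a$ spans $K$. Every circuit of $M$ contained in $P$ is $K$-cyclic by Proposition 2.1(ii), so it is a union of classes. Consequently, the class of a redundant element has no marked element, and its elements are parallel to one another in $(M|A)^*$.

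Let $a$ be redundant, with class $S$. Let $y\notin P$ be such that $S-a+y$ is a circuit of $K_S$. The operation of replacing $(P,Q)$ by $(P-a+y,Q)$ is called a *swap* of $a$ for $y$.

**Lemma 4.1** *A swap produces a state.*

**Proof:** Property (S1) follows from Lemma 2.2(ii), and (S2) holds because $A-a$ spans $K$. Let $T\subseteq P-a+y$ be $K$-cyclic. If $T$ avoids the new class $\tilde S=S-a+y$, then $T\subseteq P$ and so $\sigma(T)\ge0$. Otherwise, apply (3) to $T$ and $\tilde S$. Since $T^-\subseteq P$ and $w(\tilde S)=|S|\ge2$, we again get $\sigma(T)\ge0$. $\square$

A *round* takes a set $J\subseteq A$, possibly empty, such that $r(A-J)=r(A)$ and $J$ has at most one element in each component. It then performs a swap for every element of $J$. A round can change any number of components, but the next lemma shows that it loses only a constant factor of local optimality.

**Lemma 4.2** *Let $s\ge1$. A round applied to a $(2h+1)s$-optimal state produces an $s$-optimal state of the same cost.*

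**Proof:** Let $A$ and $A'$ be the active sets before and after the round. Each new element lies in $\mathrm{cl}(A)$, since otherwise its swap alone would lower the cost. As $A-J\subseteq A'$ and $|A'|=|A|$, we get $r(A')=r(A)$ and $\nu(A')=\nu(A)$.

Suppose that changing the new state in a set $I$ of at most $s$ components gives a state whose active set $B$ has $\nu(B)<\nu(A)$. Let $U$ be the part of $A'$ outside these components, so $U\subseteq B$. Let $U^+=U-A$.

The set $U-U^+$ arises from $A-J$ by deleting at most $2hs$ elements. Hence

$$r(U-U^+)\ge r(A)-2hs\ge r(U)-2hs.$$

So we can choose at most $2hs$ elements of $U^+$ that, together with $U-U^+$, span $U$. In the state with active set $B$, undo the swaps that introduced the other elements of $U^+$. The resulting active set spans $B$ and has the same size, so its nullity is less than $\nu(A)$. But this state differs from the original one in at most $s+2hs$ components, a contradiction. $\square$

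The purpose of the marks is the following structural property.

**Lemma 4.3** *In a 1-optimal state, let $S$ be the class of a redundant element. Then:*

*(i) $|S|\le3$.*

*(ii) If $|S|=3$ and $S'$ is another class of size 3 with no marked element, then $S\cup S'$ is a flat of $N$.*

**Proof:** Take $a\in S$. Marking $a$ preserves (S2) and lowers the cost by one, so it must violate (S3). Thus some $K$-cyclic set $T$ with $S\subseteq T\subseteq P$ has $\sigma(T)<2$. By (3), this proves (i).

Suppose that (ii) fails, so that $\mathrm{cl}_N(S\cup S')$ contains a third class $S''$. Representatives of the three classes form a circuit of $N$, so the classes lie in one component. A flat of $N$ that contains two of them contains the third. Hence no $K$-cyclic subset of $P$ contains exactly one of them.

Let $T$ be any $K$-cyclic set with $S\subseteq T\subseteq P$, and define $T^-$ as in (3). There are three cases.

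- (a) $T$ contains $S'$ but not $S''$. Then $T^-$ cannot contain $S'$, so $\sigma(T)\ge w(S)+w(S')-2=4$.
- (b) $T$ contains $S''$ but not $S'$. In the same way, $\sigma(T)\ge1+w(S'')$.
- (c) $T$ contains both. If $S'\subseteq T-T^-$, then $\sigma(T)\ge4$. Otherwise, (3) applied to $T^-$ and $S'$ gives $\sigma(T^-)\ge1$. Either way, $\sigma(T)\ge2$.

If $S''$ had no marked element, then $\sigma(T)\ge2$ in all three cases, contrary to the first paragraph. So there is an element $q\in Q\cap S''$. Take $a'\in S'$ and put

$$Q'=Q-q+a+a'.$$

The set $Q+a$ is independent in $N$. The pairs $\{q,a\}$ and $\{a,a'\}$ have the same closure in $N$, so $Q'$ has the same size and closure as $Q+a$. Thus $Q'$ is independent in $N$, and $(P,Q')$ satisfies (S2).

For a $K$-cyclic set $T\subseteq P$, passing from $Q$ to $Q'$ lowers $\sigma(T)$ by 4 in case (a) and by 2 in case (c). It leaves $\sigma(T)$ unchanged for all other such sets, including those that avoid $S$. So (S3) holds as well.

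Finally, $P-Q'$ and $A-a$ have the same largest $K$-cyclic subset, and therefore contain the same circuits of $M$. Hence $\nu(P-Q')=\nu(A-a)=\nu(A)-1$. This contradicts 1-optimality. $\square$

Put

$$g=4hL,\qquad d=2g^2,\qquad t=(2h+1)^d.$$

These constants depend only on $L$.

**Proposition 4.4** *Every $t$-optimal state has cost at most $\mathrm{opt}(M)-n+n/L$.*

**Proof:** Let $Y$ be a minimum CSS of $M$, so $\nu(Y)=\mathrm{opt}(M)-n$. Suppose that some $t$-optimal state has cost greater than $\nu(Y)+n/L$. We perform $d$ rounds, guided by $Y$, and reach a contradiction. These rounds belong only to the analysis. By Lemma 4.2, every state that occurs is 1-optimal and has the original cost.

Along with the current state $(P,Q)$, we keep a family $\mathcal F$ of classes of size 3 without marked elements, and a set $R\subseteq E$, such that:

- **(R1)** $\nu(R)\le\nu(Y)$;
- **(R2)** $R$ contains $P\cap Y$ and every member of $\mathcal F$;
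- **(R3)** $R$ and $Y$ agree outside $\bigcup_{S\in\mathcal F}D_S$.

The choice $\mathcal F=\emptyset$, $R=Y$ is valid in any state, and we start with it.

*Candidates for a round.* Extend a basis of $M|(A\cap R)$ to a basis of $M|A$. The number of elements of $A-R$ outside this basis is $\nu(A)-\nu(A\cap R)$, which exceeds $n/L$ by (R1). A component contains at most $2h$ of them. So there is a set $J_0\subseteq A-R$, with at most one element in each component, such that

$$r(A-J_0)=r(A),\qquad |J_0|>\frac{n}{2hL}=\frac{2n}{g}.$$

The rank equality remains true if elements of $J_0$ are dropped, or are replaced by other elements of their classes, because those are parallel in $(M|A)^*$. Hence any choice of at most one swap in each class meeting $J_0$ is a round.

Let $c\in J_0$ have class $S$. By (R2), $c\notin Y$ and $S\notin\mathcal F$. By Lemma 4.3, $|S|\le3$. Call $c$ *free* if some element of $S-Y$ can be swapped for an element of $Y$.

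If $|S|=2$, then $D_S$ is a cocircuit of $M$, so it contains two elements of $Y$. At least one of them lies outside $S$, and $c$ can be swapped for it. Thus $c$ is free.

Now suppose that $c$ is not free. Then $|S|=3$, and $Y\cap D_S$ spans the rank-2 matroid $K_S$. For each $x\in S-Y$, every element of $Y\cap D_S$ is equal or parallel in $K_S$ to an element of $S-x$. If this held for two choices of $x$, then $Y\cap D_S$ would have rank at most one in $K_S$. Therefore

$$S=\{a,b,c\},\qquad a,b\in Y,\qquad Y\cap D_S\subseteq \mathrm{cl}_{K_S}(a)\cup\mathrm{cl}_{K_S}(b). \tag{4}$$

*Case 1: at least half of the elements of $J_0$ are free.* In the class of each free element, swap an element outside $Y$ for an element of $Y$. This round increases $|P\cap Y|$ by more than $n/g$. Reset $\mathcal F=\emptyset$ and $R=Y$.

*Case 2: more than half of the elements of $J_0$ are not free.* Process these elements one at a time. Let $c$ be the current one, with $S$ as in (4).

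By Lemmas 4.3(ii) and 2.2(iii), $D_S$ is disjoint from $D_{S'}$ for every class $S'$ that was in $\mathcal F$ at the start of the round. The changes made so far in this round lie in other components. So $R$ agrees with $Y$ on $D_S$.

Let $D=D_S-\mathrm{cl}_{K_S}(b)$. This is a cocircuit of $K_S$, and hence of $M$, and $D\cap P=\{a,c\}$. The set $Y\cap D$ has at least two elements. By (4), each of them is equal or parallel to $a$ in $K_S$. We act as follows.

- If $c\notin\mathrm{cl}(R)$, add $c$ to $R$.
- Otherwise, some circuit of $M$ in $R+c$ contains $c$. It meets $D$ in a second element $y\in R\cap D=Y\cap D$. Replace $R$ by $R+c-y$. If $y=a$, also swap $a$ for another element of $Y\cap D$.

In both cases $\nu(R)$ is unchanged, and $R$ changes only inside $D_S$. The new $R$ contains the new $P\cap Y$. It also contains the class of $c$, which we add to $\mathcal F$. By Lemma 2.2(iii), the older members of $\mathcal F$ remain classes, with the same sets $D_{S'}$. Thus (R1)–(R3) are maintained. The whole round leaves $|P\cap Y|$ unchanged and increases $|\mathcal F|$ by more than $n/g$.

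*Counting the rounds.* Since $|P|\le2n$, Case 1 occurs at most $2g-1$ times. Since $|\mathcal F|\le n$, Case 2 occurs at most $g-1$ times in a row. So there are at most $(2g-1)+2g(g-1)=d-1$ rounds. But we have shown how to perform $d$ rounds, a contradiction. $\square$

It remains to turn a state of small cost into a small CSS. Property (S3) pays for the marked elements here.

**Proposition 4.5** *Given a state $(P,Q)$ with active set $A$, one can find in polynomial time a CSS $X\subseteq Z\cup P$ of $M$ with*

$$|X|\le\tfrac43n+\tfrac23\bigl(\nu(A)+\nu(Z)\bigr).$$

**Proof:** Take a minimal set $Z_0\subseteq Z$ such that $U=P\cup Z_0$ spans $M$. Then $|U|=n+\nu(P)$. Let $T$ be the union of the circuits of $M$ contained in $P$. The coloops of $M|U$ are the elements of $Z_0\cup(P-T)$. For each such coloop $b$, put

$$H_b=\mathrm{cl}(U-b),\qquad Z_b=Z-H_b.$$

If a set $J\subseteq Z-U$ meets every $Z_b$, then $U\cup J$ spans $M$ after the deletion of any one element, so it is a CSS. We construct a small such $J$.

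The set $T$ is $K$-cyclic, so $P-T$ is a flat of $N$. Let $B$ be a basis of this flat in $N$. Then $P-B$ spans $K$, and $|B|=\nu_K(P)-\nu_K(T)$ by (1).

*Claim 1. The family $(Z_b: b\in B\cup Z_0)$ satisfies the hypothesis of Theorem 2.5.*

Let $\emptyset\ne B'\subseteq B\cup Z_0$, and put $F=\mathrm{cl}(U-B')$. The elements of $B'$ are coloops of $M|U$, so $r(F)=n-|B'|$ and $F=\bigcap_{b\in B'}H_b$. Thus $\bigcup_{b\in B'}Z_b=Z-F$. This set is cyclic in $M/F$. It also spans $M/F$, because $F\cup Z$ contains $(P-B)\cup Z$. A CSS of a matroid of rank $|B'|\ge1$ has at least $|B'|+1$ elements. This proves the claim.

*Claim 2. If $b,b'\in P-T$ are distinct elements of the same class, then $Z_b=Z_{b'}\ne\emptyset$.*

The set $(Z\cup P)-b$ spans $M$, so $Z\not\subseteq H_b$. The flat $H=\mathrm{cl}((Z\cup P)-b-b')$ is a hyperplane that avoids $b'$, whereas $b'\in H_b$. Both hyperplanes contain $U-b-b'$, which has rank $n-2$. Hence $H\cap H_b=\mathrm{cl}(U-b-b')$. Since $Z\subseteq H$, we get $Z\cap H_b=Z\cap\mathrm{cl}(U-b-b')$. The right side is symmetric in $b$ and $b'$, which proves the claim.

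Let $J$ be the smaller part of the partition of $Z$ given by Claim 1 and Theorem 2.5. For each class in $P-T$ that avoids $B$, take an element $b$ of the class and add one element of $Z_b$ to $J$. There are at most $|P-T|/2-|B|$ such classes. By Claim 2, $J$ now meets every $Z_b$.

An element $b\in J\cap Z_0$ lies in no set $Z_{b'}$ with $b'\ne b$. Replace each such $b$ by another element of $Z_b$. One exists by Claim 1, and it lies outside $U$. Now $X=U\cup J$ is a CSS, and

$$|X|\le n+\nu(P)+\frac{|Z|}2+\frac{|P-T|}2-\nu_K(P)+\nu_K(T). \tag{5}$$

By (S3),

$$\nu(P)=\nu(T)\le\nu(A)+|Q\cap T|\le\nu(A)+\frac{|T|}2-\nu_K(T). \tag{6}$$

Substituting (6) in (5), and then using (2), gives

$$|X|\le n+\nu(A)+\frac{|Z\cup P|}2-\nu_K(P)=2n+\nu(A)+\nu(Z)-\frac{|Z\cup P|}2.$$

Since $|X|\le|Z\cup P|$, the stated bound follows.

Finally, the partition in Theorem 2.5 can be computed in polynomial time. Under the hypothesis of that theorem, Lovász [15] shows that one can choose a pair of elements from each member so that the pairs are the edges of a forest. Matroid intersection finds such pairs, and a 2-colouring of the forest gives the partition. $\square$

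The algorithm computes $Z$ by Proposition 3.1 and starts from a state $(P,\emptyset)$. As long as a change in at most $t$ components gives a state of smaller cost, it makes such a change. It then applies Proposition 4.5.

**Theorem 4.6** *Fix $\varepsilon>0$ and let $L=\max(2,\lceil2/\varepsilon\rceil)$. Given an independence oracle for a matroid $M$ of rank $n$ without coloops, the above deterministic algorithm runs in polynomial time and finds a CSS $X$ with*

$$|X|\ \le\ \tfrac23\,\mathrm{opt}(M)+\left(\tfrac23+\varepsilon\right)n\ \le\ \left(\tfrac43+\varepsilon\right)\mathrm{opt}(M).$$

**Proof:** The final state is $t$-optimal. By Propositions 3.1, 4.4 and 4.5,

$$|X|\le\frac43n+\frac23\Bigl(\mathrm{opt}(M)-n+\frac{3n}L\Bigr)=\frac23\bigl(\mathrm{opt}(M)+n\bigr)+\frac{2n}L.$$

In one component there are at most $(m+1)^{2h}2^{2h}$ possibilities for a state, and they can be listed by exhaustive search. So an improving change can be found, or ruled out, in time $m^{O(ht)}$. The cost is an integer between $0$ and $2n$, so there are at most $2n$ improvements. $\square$

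**Remark:** The exponent of the running time is $2^{O(L^6\log L)}$. We have made no attempt to reduce it.

## 5 Conclusions

### 5.1 Frank's Parameter and Special Classes of Matroids

An *ear decomposition* of $M$ is an ordered partition $C_1,\dots,C_k$ of $E$ in which each $C_i$ is a circuit of $M/(C_1\cup\dots\cup C_{i-1})$. Let $\varphi(M)$ be the least possible number of ears of even size. A minimum CSS $Y$ can be split into $\nu(Y)$ ears, and the remaining elements can follow as ears of size one. Hence

$$\mathrm{opt}(M)\ge n+\varphi(M),$$

which is the argument of [6, Proposition 3.3].

For matroids represented over a field of characteristic 2, work of Szegedy & Szegedy [19] leads to a randomized polynomial-time algorithm for $\varphi$, see [2, Section 3]. No deterministic polynomial-time algorithm exists in the oracle model. This follows from Seymour's standard construction [18], and we include the argument to explain why our method avoids $\varphi$.

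**Proposition 5.1** *Let $n\ge4$ be even. A deterministic oracle algorithm that decides whether $\varphi(M)=0$, for matroids of rank $n$ on $2n$ elements, needs at least $2^{n-1}$ queries in the worst case.*

**Proof:** Consider the binary matroid on the vectors $e_i$ and $e_i+\mathbf 1$, $1\le i\le n$, where $\mathbf 1$ is the all-ones vector. Every vector has odd weight. So every circuit has even size, and $\varphi>0$.

Choose one vector from each pair, taking the second an odd number of times. Each of these $2^{n-1}$ sets $C$ is both a circuit and a hyperplane. Declaring $C$ independent, and changing no other answer of the oracle, gives a new matroid. In it, $C+e$ is a spanning circuit of odd size for every $e\notin C$, so $\varphi=0$. Hence, on the original matroid, the algorithm must query every such $C$. $\square$

Theorem 4.6 applies whenever independence can be tested in polynomial time. We record the cases of transversal matroids, generic rigidity matroids in the plane (see [4]), and linear matroids. The first improves the guarantee 1.75 of [1].

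**Corollary 5.2** *For every fixed $\varepsilon>0$, there is a polynomial-time $(\frac43+\varepsilon)$-approximation algorithm for the feasible instances of each of the following problems.*

*(i) Given a bipartite graph of jobs and machines, choose the fewest machines so that all jobs can still be matched after any one machine fails.*

*(ii) Given a graph, find a spanning subgraph with the fewest edges that remains generically rigid in the plane after any one edge is deleted.*

*(iii) Given vectors over $\mathbb Q$ or a fixed finite field, choose the fewest that span all the given vectors after any one chosen vector is lost.*

### 5.2 A Tight Example

The constant $\frac43$ is best possible for our algorithm, even on graphs. Take a cycle $v_0,v_1,\dots,v_{2p-1}$ with $2p>L$. For $0\le i\le p-2$, add the edge $v_{2i+1}v_{2i+3}$, and add a new node $u_i$ adjacent to $v_{2i}$ and $v_{2i+2}$. The resulting graph has the Hamiltonian cycle

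$$v_0,u_0,v_2,u_1,\dots,u_{p-2},v_{2p-2},v_{2p-1},v_{2p-3},\dots,v_1,v_0,$$

so the optimum is $3p-1$.

In the worst case, the algorithm takes the first cycle as $Z$. Then $K$ consists of loops and $p-1$ parallel pairs, and $P$ is the set of edges at the nodes $u_i$. In the subgraph $Z\cup P$, every edge has an end of degree two, so no edge can be deleted. The output has $4p-2$ edges, and the ratio tends to $\frac43$.

We do not know whether a guarantee below $\frac43$ is achievable for all matroids. We also do not know whether $\frac43+\varepsilon$ is achievable in time $f(\varepsilon)\,m^{O(1)}$ for some function $f$.
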